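# Minimax rates for marginal products and factor demands: Estimating production functions under shape constraints alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately marginal products, shadow prices, factor demands and profit can be estimated when a production function is only known to be monotone, concave and Lipschitz. For $d$ inputs, of which any $k$ are variable, we find the minimax $L_p$ rates for every finite $p\ge1$, with no logarithmic gaps. In squared loss the rate is $n^{-2/(d+5)}$ for marginal products and $n^{-2/(2d+3)}$ for long-run factor demands. All the rates are attained by a local linear fit whose bandwidth matrix is selected through the shape constraint. In addition, one linear program gives a concave production function that attains them simultaneously up to logarithms. Every linear smoother is polynomially slower for marginal products.

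## 1 Introduction

A production function is usually estimated in order to learn other quantities: marginal products, rates of substitution, the best scale of operation, or the inputs demanded at given prices. Economic theory supplies monotonicity and concavity. It does not supply smoothness, since bottlenecks and fixed proportions create kinks. Yagi, Chen, Johnson and Kuosmanen (2016) combine these shape constraints with local linear smoothing in their SCKLS estimator, and describe two Chilean industries by marginal products, substitution rates and most productive scale size. Their theory assumes two derivatives and inherits its rate from the unconstrained smoother. This leaves open what the shape constraints themselves reveal about such quantities.

Concave regression goes back to Hildreth (1954), and Kuosmanen (2008) formulated the multivariate least squares estimator, CNLS. Estimation of function *values* is well understood. Over Lipschitz concave functions the minimax squared error is $n^{-4/(d+4)}$. Least squares misses this rate for $d\ge5$ (Kur, Gao, Guntuboyina and Sen, 2024), and Kur and Putterman (2022) attain it in polynomial time up to logarithms. Dümbgen (2003) and Datta, Mukherjee and Sen (2024) construct adaptive confidence bands.

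Less is known about slopes and maximizers. Seijo and Sen (2011) and Lim (2025) prove consistency of subgradients, without rates. The stability of gradients under uniform perturbations (Chazal, Cohen-Steiner and Mérigot, 2010) turns the sup-norm rate into a squared gradient error of $(\log n/n)^{1/(d+2)}$. For $d=1$, estimating the derivative is a bounded-variation inverse problem, whose rates are known up to logarithms (del Álamo and Munk, 2020). Also for $d=1$, Cai, Low and Xia (2013) and Cai, Chen and Zhu (2023) treat a function value and the maximizer optimally at each function. To our knowledge, the minimax rates for marginal products and factor demands were unknown for every $d\ge2$.

This paper finds those rates. For marginal products the squared error is $n^{-2/(d+5)}$. This is slower than the rate $n^{-2/(d+4)}$ for smooth functions (Stone, 1982), and for $d\ge2$ it is polynomially faster than the bound above. When $k$ inputs are chosen optimally at given prices, the effective dimension becomes $d+k$, so each variable input counts twice.

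Section 2 sets out the model and the estimator, and Section 3 states the minimax theory. Section 4 treats a globally concave estimator and linear smoothers. Section 5 turns to substitution rates and productive scale, and Section 6 concludes. The proofs are in Appendix A.

## 2 Model Framework and Methodology

### 2.1 Model

We observe
$$Y_j=g(X_j)+\epsilon_j,\qquad j=1,\dots,n.$$
Fix $0\le k\le d$ and write $x=(u,v)$, where $u\in\mathbb R^k$ collects the variable inputs and $v\in\mathbb R^{d-k}$ the fixed ones. The input space is $S=U\times V$, with $U,V$ known compact convex sets with nonempty interior. We regard $\mathbb R^0$ as a point of volume one, so $S$ is an arbitrary convex body if $k=0$ or $k=d$.

Let $\mathcal C_L$ be the class of concave, $L$-Lipschitz functions on $S$ that are bounded by $L$. Let $\mathcal G_L$ consist of its nondecreasing members. For prices $w\in W=[0,L]^k$ and $v\in\operatorname{int}V$, the three targets are
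$$\pi_g(w,v)=\max_{u\in U}\{g(u,v)-w\cdot u\},$$
$$u_g(w,v)\in\arg\max_{u\in U}\{g(u,v)-w\cdot u\},\qquad q_g(w,v)\in\partial_v\pi_g(w,v).$$
They are the restricted profit, the factor demand and the shadow price of the fixed inputs. The last two are unique almost everywhere, and our results hold for any selection. When $k=0$, we have $\pi_g=g$, and $q_g=\nabla g$ is the vector of marginal products.

### 2.2 Shape Certified Local Linear (SCLL) estimator

Fix $(w,v)$. A *window* is a pair $B=(A,z)$ consisting of a bandwidth matrix and a center:
$$A=\operatorname{diag}(2^{e_1},\dots,2^{e_d})\,N,\qquad z\in(0,v)+A(\mathbb Z^k\times\{0\}).$$
Here $e_i\in\mathbb Z$, and $N$ is an upper triangular integer matrix with unit diagonal. Every center has fixed inputs $v$. Put
$$\|x\|_B=|A^{-1}(x-z)|_\infty,\qquad B(r)=\{x:\|x\|_B\le r\},\qquad t_B=(n\det A)^{-1/2}.$$
The *cells* of $B$ are the $2^d$ corners $z+A\prod_i(\pm[1,2])$ of $B(2)$. Let $\rho(B,B')$ be the least $\rho\ge1$ with $B(1)\subset B'(\rho)$ and $B'(1)\subset B(\rho)$.

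As a boundary correction, fix $v^\circ\in\operatorname{int}V$. Let $X_j^B$ and $S^B$ be the images of $X_j$ and $S$ under
$$(u,v')\mapsto\big(u,\;v'+t_B(v'-v^\circ)\big).$$
Call $B$ *admissible* if $B(2)\subset S^B$ and $t_B\le1/\log n$. For a cell $Q$ of $B$ and a function $\varphi$, let $r_Q(\varphi)$ be the average of $Y_j-\varphi(X_j^B)$ over $\{j:X_j^B\in Q\}$.

A *candidate* is an admissible window $B$ together with a plane
$$\ell(u,v')=\alpha+w\cdot u+\beta\cdot(v'-v).$$
Its *score* is the least $Z\ge1$ such that
$$r_Q(\ell)\ge-Zt_B\quad\text{for all cells $Q$ of $B$},\tag{1}$$
$$r_Q(\ell-t_B\|\cdot\|_B)\le Z\{t_B+t_{B'}\log(e\rho(B,B'))\}\quad\text{for all cells $Q$ of all admissible $B'$}.\tag{2}$$
Up to noise, (1) puts the data above the plane on the window. Constraint (2) puts them everywhere below a concave tent that falls away from the window.

The *outputs* of a candidate are $\alpha$, the $u$-part of its center, and $\beta$. The SCLL estimator $(\hat\pi,\hat u,\hat q)$ consists of the outputs of a candidate with the smallest score, truncated coordinatewise to $[-n,n]$. Ties are broken measurably. We return zero if there is no admissible window or if one of them has an empty cell.

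For fixed $d$ there are polynomially many admissible windows (Lemma A.4), and each requires a linear program in $d-k+2$ variables. The procedure uses neither $L$, the noise level nor the design density.

## 3 Theoretical Properties of SCLL

**Assumption 1.**

(i) The pairs $(X_j,Y_j)$ are i.i.d., and $g\in\mathcal C_L$.

(ii) $X_j$ has a density on $S$ that is bounded away from zero and infinity.

(iii) $E(e^{\lambda\epsilon_j}\mid X_j)\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Part (i) allows kinks and flat pieces, (ii) needs no continuity, and (iii) allows heteroscedasticity. For lower bounds we specialize the noise.

**Assumption 2.** $\epsilon_j\sim N(0,\sigma^2)$ independently of $X_j$, with $\sigma>0$.

Throughout, $n$ is large, $D=d+k$ and $1\le p<\infty$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,p,S,v^\circ,L,\sigma$ and the density bounds. Statements about $q$ presume $k<d$, and those about $u$ presume $k\ge1$. For $\theta\in\{\pi,u,q\}$ put
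$$\mathcal R_p(\hat\theta,g)=E_g\int_{W\times V}|\hat\theta-\theta_g|^p\,dw\,dv .$$

**Theorem 1.** *Under Assumptions 1 and 2, with infima over all estimators,*
$$\inf_{\tilde q}\sup_{g\in\mathcal G_L}\mathcal R_p(\tilde q,g)\asymp n^{-p/(D+4)}+n^{-2/(D+5)},$$
$$\inf_{\tilde u}\sup_{g\in\mathcal G_L}\mathcal R_p(\tilde u,g)\asymp n^{-p/(D+3)}+n^{-2/(D+2)},$$
$$\inf_{\tilde\pi}\sup_{g\in\mathcal G_L}\mathcal R_p(\tilde\pi,g)\asymp n^{-2p/(D+4)}+n^{-(p+d-k)/(d+2)}.$$
*SCLL attains the upper bounds uniformly over $\mathcal C_L$ under Assumption 1 alone.*

For marginal products, concavity is therefore worth two bounded derivatives exactly when $p\le2(d+4)/(d+5)$. This range never includes squared loss. No logarithm appears, even at the critical exponents.

The next result gives the volume of the set on which an error of a given size is unavoidable.

**Theorem 2.** *Under Assumptions 1 and 2, there is $s_0>0$ such that, uniformly in $s$,*
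$$\inf_{\tilde q}\sup_{g\in\mathcal G_L}E_g\operatorname{vol}\{|\tilde q-q_g|\ge s\}\asymp(ns^{D+4})^{-2/(D+5)},\qquad n^{-1/(D+4)}\le s\le s_0,$$
$$\inf_{\tilde u}\sup_{g\in\mathcal G_L}E_g\operatorname{vol}\{|\tilde u-u_g|\ge s\}\asymp(ns^{D+3})^{-2/(D+2)},\qquad n^{-1/(D+3)}\le s\le s_0 .$$
*SCLL attains both rates for all such $s$.*

SCLL also adapts to the individual technology and evaluation point.

**Theorem 3.** *Suppose that Assumption 1 holds. For each $g\in\mathcal C_L$, each $(w,v)\in W\times\operatorname{int}V$ and each target $\theta$, there is a concave Lipschitz function $g_1$ with $\int_S(g_1-g)^2\lesssim1/n$ such that, for every selection of $\theta_{g_1}$,*
$$E_g|\hat\theta(w,v)-\theta_g(w,v)|^p\lesssim|\theta_{g_1}(w,v)-\theta_g(w,v)|^p .$$

Under Assumption 2, no test separates $g$ from $g_1$ with vanishing error. Thus SCLL attains the two-point benchmark for concave functions, in the sense of Cai, Chen and Zhu (2023). The alternative $g_1$ need not be monotone.

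## 4 Global Shape Constraints and Linear Smoothing

### 4.1 A single concave production function

SCLL works one point at a time. To obtain a coherent technology, let $\mathcal J$ be the family of nonempty sets $\{j:X_j\in P\}$, where $P$ is an intersection of $2d$ closed half-spaces. This family has polynomial size. Consider the linear program
$$\min_{a,b}\ \max_{J\in\mathcal J}\ |J|^{-1/2}\Big|\sum_{j\in J}(Y_j-a_j)\Big|$$
$$\text{subject to}\quad a_l\le a_j+b_j\cdot(X_l-X_j),\quad b_j\in[0,L]^d,\quad|a_j|\le L,\qquad j,l=1,\dots,n,$$
and set $\hat g(x)=\min_j\{\hat a_j+\hat b_j\cdot(x-X_j)\}$. This keeps the concavity constraints of SCKLS and CNLS. The criterion is multiscale, in the spirit of Dümbgen (2003), and covers all bandwidth matrices at once.

**Theorem 4.** *Suppose that Assumption 1 holds with $g\in\mathcal G_L$. Then $\pi_{\hat g}$, $u_{\hat g}$ and $q_{\hat g}$ satisfy the upper bounds of Theorem 1 with $n/\log n$ in place of $n$.*

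The function $\hat g$ does not depend on $k$. If $S$ is a box, it serves for every division of the inputs into variable and fixed ones.

### 4.2 The limits of linear smoothers

Call an estimator *linear* if it has the form $\sum_j\lambda_j(x)Y_j$, with weights that may depend on the design. Examples are local polynomial estimators with deterministic bandwidths or a deterministic number of nearest neighbors.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and $k=0$. Every linear estimator $\tilde q$ of the marginal products satisfies*
$$\sup_{g\in\mathcal G_L}\mathcal R_2(\tilde q,g)\gtrsim n^{-1/(d+3)}.$$

Since $1/(d+3)<2/(d+5)$, the loss relative to SCLL is polynomial in every dimension.

## 5 Application

Table 1 specializes Theorem 1 to labor and capital, the inputs used by Yagi et al. (2016). In this setting linear smoothers cannot beat $n^{-1/5}$ for marginal products.

**Table 1.** Minimax squared error with two inputs.

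| Variable inputs | Output or profit | Factor demand | Marginal product or shadow price |
|---|---|---|---|
| None | $n^{-2/3}$ | – | $n^{-2/7}$ |
| Labor | $n^{-4/7}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Both | $n^{-1/2}$ | $n^{-2/7}$ | – |

A marginal rate of substitution is a ratio of two marginal products. If the denominator has a known positive lower bound, the ratio of the suitably truncated estimates inherits the upper bounds for $k=0$.

Most productive scale size can be written as a factor demand. Let $x=r\,m(v)$, with scale $r\in[r_0,r_1]\subset(0,\infty)$ and input mix $m(v)=(v,1-\sum_lv_l)$, where $v\in V\subset\mathbb R^{d-1}$. Let $g$ be bounded, Lipschitz and concave on this region. Then $\tilde g(u,v)=u\,g(m(v)/u)$ has the same properties on $[1/r_1,1/r_0]\times V$, being a perspective function. If $X_j=r_jm(v_j)$, the data $(1/r_j,v_j,Y_j/r_j)$ have regression function $\tilde g$ and inherit Assumption 1. For an overhead cost $w$,
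$$\frac{g(rm(v))-w}{r}=\tilde g(u,v)-wu,\qquad u=1/r.$$
The most productive scale is therefore $1/u_{\tilde g}(w,v)$, with $k=1$. After projecting $\hat u$ onto $[1/r_1,1/r_0]$, its risk integrated over mixes and overheads is $O(n^{-p/(d+4)}+n^{-2/(d+3)})$. At the usual choice $w=0$, Theorem 3 gives local optimality along every interior ray.

## 6 Conclusion

We have found the exact minimax rates for marginal products, shadow prices, factor demands and profit under concavity. The least favorable technologies have narrow bottlenecks or nearly fixed proportions, which smoothness assumptions exclude.

Both procedures run in polynomial time for fixed $d$, but the degree is large and we have not studied them numerically. Our noise condition is also stronger than the fourth moment assumed by Yagi et al. (2016). Finally, SCKLS and CNLS are nonlinear, so Theorem 5 does not cover them, and their exact risks for these targets remain open.

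## Appendix A. Technical proofs

### A.1 Summary of the proof strategy

1. To each $(w,v)$ we attach a cap of the graph of $g$ with squared $L_2$ size of order $1/n$. This is a multivariate form of the water-filling construction of Cai, Chen and Zhu (2023).
2. The shapes of the caps are encoded by the Hessian of one convex function, a variant of the support function of an Ulam floating set (Huang, Slomka and Werner, 2019; Liu et al., 2022). A change of variables bounds their average shape (Lemma A.3). This step produces the exponents. It uses the map of Minty (1962) and is inspired by the use of gradient maps in Klartag (2006). Arya et al. (2022) prove a related count of caps.
3. Any two candidates with small scores are close (Lemma A.5), as in pairwise selection rules (Goldenshluger and Lepski, 2008). The cap supplies a candidate whose score has bounded moments.
4. The lower bounds follow from Assouad's method, applied to technologies with ridges.

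### A.2 Caps of a concave function

Let $g\in\mathcal C_L$. Put $S^+=U\times\{v':\operatorname{dist}(v',V)\le1\}$, and for $x=(u,v')$ define
$$\bar g(x)=\max_{y\in S}\{g(y)-L|x-y|\}-M\operatorname{dist}(v',V).$$
This function is concave and Lipschitz, and it equals $g$ on $S$. For $\gamma\in\mathbb R^d$, define $G(\gamma)$ by
$$\int_{S^+}R_+^2\,dx=\kappa/n,\qquad R(x)=\bar g(x)-\gamma\cdot x-G(\gamma).\tag{A.1}$$
The constants $\kappa$ and $M$ are fixed in Lemma A.6. Set
$$\Gamma=\{x\in S^+:R\ge0\},\qquad\tau=\max_{S^+}R,$$
$$\bar x=\frac{\int_\Gamma xR}{\int_\Gamma R},\qquad H=\frac{\int_\Gamma(x-\bar x)(x-\bar x)^\top dx}{\int_\Gamma R}.$$
Let $\mathbb E$ be the image of the unit ball under $(\tau H)^{1/2}$.

**Lemma A.1.** *$G$ is $C^2$, with $\nabla G=-\bar x$ and $\nabla^2G=H\succ0$. Moreover, with constants depending only on $d$,*
$$\tau^2\operatorname{vol}\Gamma\asymp\kappa/n,\qquad R(\bar x)\ge2c_1\tau,\qquad\bar x+K^{-1}\mathbb E\subset\Gamma\subset\bar x+K\mathbb E .$$

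*Proof.* Since $R$ is concave with a positive maximum, $\{R=0\}$ is a null set. The integral in (A.1) is thus $C^2$ in $(\gamma,G)$, and the implicit function theorem applies. Differentiating once gives $\int R_+(x+\nabla G)=0$. Differentiating again gives $\nabla^2G=H$.

We have $R\ge\tau/2$ on the copy of $\Gamma$ shrunk by $1/2$ toward a maximizer of $R$. Hence $\int_\Gamma R^i\asymp\tau^i\operatorname{vol}\Gamma$ for $i=1,2$. Jensen's inequality gives $R(\bar x)\ge\int_\Gamma R^2/\int_\Gamma R\gtrsim\tau$.

The inclusions are affine invariant. By John's theorem we may therefore assume that $\Gamma$ lies between balls of radii $1$ and $d$. Then $\tau H\asymp I$, and the probability density $R_+/\int_\Gamma R$ is bounded. This density gives mass at most $1/2$ to a slab of small fixed width along any supporting hyperplane of $\Gamma$. So its mean $\bar x$ is at distance $\gtrsim1$ from $\partial\Gamma$, and both inclusions follow. ∎

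**Lemma A.2.** *For $(w,v)\in W\times V$, the function $\alpha(q)=G(w,q)+q\cdot v$ has a unique minimizer $\bar q$, and $|\bar q|\lesssim1$. At $\gamma=(w,\bar q)$ we have $\bar x=(\bar u,v)$ for some $\bar u\in U$, and*
$$n^{-1/2}\lesssim\tau\lesssim n^{-1/(d+2)},\qquad c\tau I\preceq H\preceq C\tau^{-1}I.$$

*Proof.* Since $\Gamma$ is nonempty, $\alpha(0)\le C$. The set
$$\{(u,v')\in S^+:\ |v'-v|\le1,\ q\cdot(v'-v)\le-|q|/2\}$$
has volume $\gtrsim1$, and $R\ge|q|/2-C-\alpha(q)$ on it. Thus (A.1) forces $\alpha(q)\ge|q|/2-C$. As $\alpha$ is strictly convex, it has a unique minimizer, which is bounded. The first-order condition says that the $v$-part of $\bar x$ is $v$.

It follows that $R$ is bounded and $C$-Lipschitz. So $\Gamma$ contains the copy of $S^+$ shrunk by $c\tau$ toward a maximizer, and hence a ball of radius $\gtrsim\tau$. Also $\Gamma\subset S^+$. Lemma A.1 now gives the remaining claims. ∎

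From here on, $\gamma=(w,\bar q)$ and $\bar\alpha=\alpha(\bar q)$. We write $\bar\ell(u,v')=\bar\alpha+w\cdot u+\bar q\cdot(v'-v)$, so that $R=\bar g-\bar\ell$. Partition $H$ according to $(u,v)$ and define
$$H_u=H_{11}-H_{12}H_{22}^{-1}H_{21},\qquad H_q=H_{22}^{-1},$$
$$\omega_\pi=\tau,\qquad\omega_u=(\tau\|H_u\|)^{1/2},\qquad\omega_q=(\tau\|H_q\|)^{1/2}.$$
Since $H_u^{-1}=(H^{-1})_{11}$, Lemma A.2 gives $H_u\succeq c\tau I$ and $\tau\lesssim\omega_u,\omega_q\lesssim1$. Lemma A.1 gives two further facts:

**(F1)** Every $(u,v)\in\Gamma$ satisfies $|u-\bar u|\le K\omega_u$.

**(F2)** The projection of $\Gamma$ on the fixed inputs contains the ball of radius $\tau/(K\omega_q)$ about $v$.

For $v\in\operatorname{int}V$, they imply
$$|\pi_g-\bar\alpha|\le\omega_\pi,\qquad|u_g-\bar u|\le K\omega_u,\qquad|q_g-\bar q|\le K\omega_q.\tag{A.2}$$
Indeed, the concave function $\mu(v')=\max_{u\in U}R(u,v')$ takes values in $[0,\tau]$ on the projection of $\Gamma$, and $\mu(v)=\pi_g-\bar\alpha$. In particular $(u_g,v)\in\Gamma$, so (F1) applies. Finally, $q_g-\bar q$ is a supergradient of $\mu$ at $v$. Hence $(\bar q-q_g)\cdot(v'-v)\le\tau$ on the ball in (F2).

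**Lemma A.3.** *Uniformly over $g\in\mathcal C_L$, with integrals over $W\times V$,*
$$\int\omega_\pi^{D+4}\lesssim n^{-2},\qquad\int\omega_q^{\frac{2(D+4)}{D+5}}\lesssim n^{-\frac2{D+5}},\qquad\int\omega_u^{\frac{2(D+3)}{D+2}}\lesssim n^{-\frac2{D+2}}.$$

*Proof.* Consider $\Phi(w,v)=(w-\bar u,\;v-\bar q)$, which is $C^1$ by the implicit function theorem. Differentiating $(\bar u,v)=-\nabla G(w,\bar q)$ gives
$$\nabla\Phi=\begin{pmatrix}I+H_u&-H_{12}H_q\\H_qH_{21}&I+H_q\end{pmatrix}.$$
The symmetric part is $\operatorname{diag}(I+H_u,I+H_q)\succ0$, so $\Phi$ is injective on the convex set $W\times V$. Its range is bounded by Lemma A.2.

If $P\succ0$ and $N$ is antisymmetric, then $\det(P+N)\ge\det P$. This holds because the nonzero eigenvalues of $P^{-1/2}NP^{-1/2}$ come in conjugate imaginary pairs. The change of variables formula therefore yields
$$\int J\lesssim1,\qquad J=\det(I+H_u)\det(I+H_q).\tag{A.3}$$

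By Lemma A.1, $\tau^{d+4}\det H\asymp n^{-2}$. Equivalently,
$$\tau^{d+4}\det H_u\asymp n^{-2}\det H_q.\tag{A.4}$$
Inserting $\det H_u\gtrsim\tau^k$ gives $\tau^{D+4}\lesssim n^{-2}J$. Since $\|H_q\|\le J$,
$$\omega_q^{2(D+4)}=\tau^{D+4}\|H_q\|^{D+4}\lesssim n^{-2}J^{D+5}.$$
Inserting instead $\det H_u\gtrsim\tau^{k-1}\|H_u\|$ in (A.4) gives
$$\omega_u^{2(D+3)}=\tau^{D+3}\|H_u\|^{D+3}\lesssim n^{-2}\|H_u\|^{D+2}\det H_q\le n^{-2}J^{D+2}.$$
Take roots and apply (A.3). ∎

### A.3 Some lemmas on windows

To a window $B=(A,z)$ associate the matrix
$$\tilde A=\begin{pmatrix}A&z-(0,v)\\0&1\end{pmatrix}.$$
It is a dyadic diagonal matrix times an upper triangular integer matrix with unit diagonal. In the operator norm induced by $|\cdot|_\infty$,
$$\rho(B,B')=\max\{\|\tilde A^{-1}\tilde A'\|_\infty,\ \|\tilde A'^{-1}\tilde A\|_\infty\}.$$

**Lemma A.4.** *For any window $B$ and any $r\ge1$, at most $(2r)^C$ windows $B'$ satisfy $\rho(B,B')\le r$. At most $n^C$ windows are admissible.*

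*Proof.* The diagonal entries of $\tilde A^{-1}\tilde A'$ lie in $[1/r,r]$. This leaves at most $(1+2\log_2r)^d$ choices for the diagonal of $A'$. If two such windows $B',B''$ have the same diagonal, then $\tilde A'^{-1}\tilde A''$ is an integer matrix of norm at most $r^2$. This proves the first claim.

An admissible window has bounded $\tilde A$ and $\det A\ge1/n$. It is therefore within $\rho\le Cn$ of the window $(I,(0,v))$. ∎

In the rest of this subsection, all cells of admissible windows are assumed nonempty. The statements are deterministic.

**Lemma A.5.** *If two candidates $(B,\ell)$ and $(B',\ell')$ have scores at most $Z$, then $\rho(B,B')\le CZ^C$, and $|\ell-\ell'|\le CZ^Ct_B$ on $B(1)$.*

*Proof.* Write $t=t_B$, $t'=t_{B'}$, $\rho=\rho(B,B')$ and $T=3Z\log(e\rho)$. We assume $t'\le t$ and prove the conclusion for both windows.

Let $Q$ be a cell of $B'$. Subtract (1) for $(B',\ell')$ from (2) for $(B,\ell)$. The responses cancel, and the convex function
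$$F=\ell'-\ell+t\|\cdot\|_B$$
has average at most $Tt$ over the points $X_j^{B'}\in Q$. So each cell of $B'$ contains a point where $F\le Tt$.

The convex hull of these $2^d$ points contains $B'(1)$. Indeed, in the coordinates of $B'$, any point $y$ of the cell whose signs match those of $\zeta$ satisfies $\zeta\cdot y\ge|\zeta|_1$. Hence $F\le Tt$ on $B'(1)$. Exchanging the two candidates gives $\ell-\ell'\le Tt$ on $B(1)$.

The function $\ell'-\ell$ equals $\alpha'-\alpha$ at both centers, so $\alpha'-\alpha\ge-Tt$. Reflecting the bound $\ell'-\ell\le Tt$ through the center of $B'$ gives $\ell'-\ell\ge-3Tt$ on $B'(1)$. Consequently
$$|\ell'-\ell|\le3Tt\quad\text{and}\quad\|\cdot\|_B\le4T\qquad\text{on }B'(1).$$
Thus $\tilde A^{-1}\tilde A'$ has norm at most $4T$ and determinant $(t/t')^2\ge1$. Cramer's rule gives $\rho\lesssim(Z\log(e\rho))^d$, whence $\rho\lesssim Z^{2d}$.

Finally, since $\ell'-\ell$ is affine, $|\ell'-\ell|\le3T\rho t$ on $B'(\rho)\supset B(1)$. Comparing volumes gives $t\le\rho^{d/2}t'$, which yields the bound on $B'(1)$ in terms of $t'$. ∎

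**Lemma A.6.** *The constants $\kappa$ and $M$ can be fixed so that the following holds for every $g\in\mathcal C_L$, whether or not it generated the data. There is an admissible window $\bar B$, depending only on $(g,w,v,n)$, with $\bar B(2)\subset\Gamma\subset\bar B(K_1)$, where $K_1$ depends only on $d$. The score of $(\bar B,\bar\ell)$ is at most $C(1+\Xi)$, where*
$$\Xi=\max_{B',Q}\frac{|\operatorname{ave}\{Y_j-g(X_j):X_j^{B'}\in Q\}|}{t_{B'}\log(e\rho(\bar B,B'))}$$
*and the maximum is over admissible windows and their cells.*

*Proof.* Write $c^2\tau H=T_0T_0^\top$, with $T_0$ upper triangular with positive diagonal. Rescale the rows of $T_0$ by powers of two, and subtract from each row integer multiples of the rows below it. This gives $T_0=AT_1$, where $A$ is a bandwidth matrix and $T_1$ is upper triangular with diagonal in $[1,2)$ and other entries in $[0,2)$. Both $T_1$ and $T_1^{-1}$ are bounded in terms of $d$.

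Choose a permitted center $z$ with $|A^{-1}(z-\bar x)|_\infty\le1$, and set $\bar B=(A,z)$. For small $c=c(d)$, Lemma A.1 gives both inclusions. It also gives $t_{\bar B}\asymp\tau/\sqrt\kappa$, with constants depending only on $d$. Fix $\kappa=\kappa(d)$ so that $t_{\bar B}\le\tau/(2K_1)$.

Next we check admissibility. Lemma A.2 gives $t_{\bar B}\le1/\log n$. If $z+h\in\bar B(2)$, then $z\pm h\in\Gamma$. Since $R+M\operatorname{dist}(\cdot,V)$ is concave,
$$M\operatorname{dist}(v+h_v,V)\le2R(z)-R(z+h)-R(z-h)\le2\tau\le C_dt_{\bar B}.$$
The set $V+t_{\bar B}(V-v^\circ)$ contains all points within $t_{\bar B}\operatorname{dist}(v^\circ,\partial V)$ of $V$. Since $C_d$ does not depend on $M$, a large $M$ ensures $\bar B(2)\subset S^{\bar B}$.

We now claim that
$$R(x)+t_{\bar B}\|x\|_{\bar B}\le3\tau/2\qquad\text{on }S^+.\tag{A.5}$$
This is immediate on $\Gamma$. For $x\notin\Gamma$, let $x^*$ maximize $R$. By concavity,
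$$x^*+\frac{\tau}{\tau-R(x)}(x-x^*)\in\Gamma.$$
Hence $|A^{-1}(x-x^*)|_\infty\le2K_1(\tau-R(x))/\tau$, and (A.5) follows from $\|x^*\|_{\bar B}\le K_1$.

For admissible $B'$ we have $X_j^{B'}\in S^+$ and $|g(X_j)-\bar g(X_j^{B'})|\lesssim t_{B'}$. So (1) follows from $R\ge0$ on $\bar B(2)$, and (2) follows from (A.5), both with $Z=C(1+\Xi)$. ∎

**Lemma A.7.** *If $(\bar B,\bar\ell)$ and a candidate $(B,\ell)$ both have scores at most $Z$, then each output of $(B,\ell)$ is within $CZ^C\omega_\theta$ of the corresponding target $\theta_g$.*

*Proof.* By Lemma A.5, $|\ell-\bar\ell|\le CZ^C\tau$ on $\bar B(1)$. This bounds $|\alpha-\bar\alpha|$. By (F2) and $\Gamma\subset\bar B(K_1)$, the projection of $\bar B(1)$ contains a ball of radius $\gtrsim\tau/\omega_q$ about $v$. Hence $|\beta-\bar q|\le CZ^C\omega_q$.

Let $z,\bar z$ be the two centers and let $\rho=\rho(B,\bar B)$. Both $\bar z$ and $\bar z+(z-\bar z)/\rho$ lie in $\Gamma$ and have fixed inputs $v$. So (F1) gives $|z-\bar x|\le3K\rho\,\omega_u$. Now apply (A.2). ∎

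### A.4 Proof of Theorems in Section 3

#### A.4.1 Upper bounds in Theorems 1 and 2

Fix $(w,v)$. Let $\mathcal E$ be the event that every cell of every admissible window contains at least $cn\det A$ points. Since $n\det A\ge\log^2n$, Chernoff's bound and Lemma A.4 give
$$P(\mathcal E^c)\le n^Ce^{-c\log^2n}.$$

Condition on a design in $\mathcal E$. The average error in a cell of $B'$ is sub-Gaussian with scale $\lesssim t_{B'}$. Group the windows according to $2^i\le\rho(\bar B,B')<2^{i+1}$. For $y$ above a constant, Lemma A.4 gives
$$P(\Xi>y\mid X_1,\dots,X_n)\le\sum_{i\ge0}2^{C(i+1)}e^{-cy^2(i+1)^2}\lesssim e^{-c'y^2}.$$
So all moments of $\Xi$ are bounded.

The selected candidate has a score no larger than that of $(\bar B,\bar\ell)$, so Lemmas A.6 and A.7 apply. Truncation does not increase the error. The event $\mathcal E^c$ contributes at most $Cn^pP(\mathcal E^c)$, which is negligible because $\omega_\theta\gtrsim n^{-1/2}$. Therefore
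$$E_g|\hat\theta(w,v)-\theta_g(w,v)|^p\lesssim\omega_\theta(w,v)^p.\tag{A.6}$$

Now integrate (A.6). For $p$ below the relevant exponent in Lemma A.3, use Hölder's inequality. For $p$ above it, use $\omega_u,\omega_q\lesssim1$ and $\omega_\pi\lesssim n^{-1/(d+2)}$. This gives the upper bounds in Theorem 1. Markov's inequality at the exponents of Lemma A.3 gives those in Theorem 2. ∎

#### A.4.2 Lower bounds in Theorems 1 and 2

**Reduction.** Translate so that $[-2r,2r]^d\subset S$ for some $0<r\le1$. Let $f$ be convex, with a fixed bound and Lipschitz constant on $S$. For suitable constants $0<\eta\ll\eta_1\ll L$,
$$g(x)=\eta_1\sum_lx_l-\eta f(x)$$
belongs to $\mathcal G_L$. Consider the prices $w=\eta_1\mathbf 1-\eta\xi$ with $\xi\in[-1,1]^k$. Up to known shifts and constant factors, the targets are the value, the minimizer and the $v$-gradient of
$$\min_u\{f(u,v)-\xi\cdot u\}.$$

We construct families $f_\vartheta$, $\vartheta\in\{0,1\}^m$, and disjoint sets $T_l$ of pairs $(\xi,v)$ with two properties:

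- Changing one coordinate of $\vartheta$ changes $f_\vartheta$ by $O(1/n)$ in squared $L_2$ norm.
- On $T_l$ the target depends only on $\vartheta_l$, and its two values are at least $\Delta$ apart.

Neighboring experiments then have bounded Kullback–Leibler divergence. The two error probabilities of any test between them sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Averaging over $\vartheta$ gives, for every estimator,
$$\max_\vartheta E_\vartheta\operatorname{vol}\{|\tilde\theta-\theta|\ge\Delta/2\}\gtrsim\sum_l\operatorname{vol}T_l.\tag{A.7}$$

**Construction.** Write $x=(z,y)\in\mathbb R^i\times\mathbb R^{d-i}$, where $i<d$. For $\lambda>0$ put
$$\tau=(\lambda/n^2)^{1/(d+i+4)},\qquad h=(\tau/\lambda)^{1/2},\qquad r_\lambda=r\min(1,1/\lambda).$$
Our choices below satisfy $h\le r_\lambda$ and $\sqrt\tau\le r$. Let $\chi$ be even, with $\chi(0)=0$ and $\chi''=\lambda1_{[-r_\lambda,r_\lambda]}$, and set
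$$\varphi(y)=\chi(y_1)+\tfrac12\sum_{l\ge2}y_l^2.$$
Pack a fixed fraction of $[-r_\lambda,r_\lambda]\times[-r,r]^{d-i-1}$ with disjoint open boxes $P_l$ of sides $h,\sqrt\tau,\dots,\sqrt\tau$.

Fix a nonzero smooth function $\psi$, compactly supported in the open unit cube, with $0\le\psi\le1$ and $\|\nabla^2\psi\|\le1/2$. Let $\psi_l$ be $\tau\psi$ rescaled to $P_l$. Define
$$f_\vartheta(z,y)=\max\Big\{\varphi(y)+|z|,\ \ \varphi(y)+\sum_l\vartheta_l\psi_l(y)\Big\}.$$
Since $\pm\nabla^2\psi_l\preceq\frac12\nabla^2\varphi$, this function is convex. Its Lipschitz constant on $S$ is bounded, because $|\chi'|\le1$ and $\tau/h=\lambda h\le1$.

Changing $\vartheta_l$ alters $f_\vartheta$ by at most $\tau$, and only on $\{|z|\le\tau\}\times P_l$. The squared $L_2$ change is thus
$$\lesssim\tau^{2+i}\,h\,\tau^{(d-i-1)/2}=1/n.$$
For $|\xi_z|\le1/2$,
$$\min_z\{f_\vartheta(z,y)-\xi_z\cdot z\}=\varphi(y)+(1-|\xi_z|)\sum_l\vartheta_l\psi_l(y),\tag{A.8}$$
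and all minimizers satisfy $|z|\le\tau$. If $i=0$, read $|z|=|\xi_z|=0$.

**Shadow prices.** Take $i=k$, so that $y=v$. For $n^{-1/(D+4)}\le s\le r$, choose $\lambda=(ns^{D+4})^{2/(D+5)}\ge1$. Then $\tau/h=s$, $h=s/\lambda$ and $\sqrt\tau\le s$. Let
$$T_l=\{|\xi|\le1/2,\ \ |\partial_1\psi_l(v)|\ge cs\}.$$
By (A.8), we may take $\Delta\asymp s$. The total volume of these sets is $\asymp1/\lambda$.

**Factor demands.** Take $i=k-1$, so that $y=(u_k,v)$. For $n^{-1/(D+3)}\le s\le r$, choose $\lambda=(ns^{D+3})^{-2/(D+2)}\le1$. Then $h=s$ and $\sqrt\tau\le s$. Let
$$T_l=\{|\xi_z|\le1/2,\ \ |\partial_1\psi_l(\xi_k/\lambda,v)|\ge c\lambda s\}.$$
The total volume of these sets is $\asymp\lambda$. By (A.8), the derivative of the objective in $u_k$ within $P_l$ is
$$\lambda u_k-\xi_k+(1-|\xi_z|)\vartheta_l\,\partial_1\psi_l(u_k,v).$$
On $T_l$ it changes sign across $P_l$, and its slope lies in $[\lambda/2,3\lambda/2]$. The optimal $u_k$ is therefore its unique zero there. This zero equals $\xi_k/\lambda$ if $\vartheta_l=0$, and is at least $cs/3$ away if $\vartheta_l=1$. So $\Delta\asymp s$ for this coordinate of the demand.

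Applying (A.7), with $s$ replaced by a constant multiple, proves the lower bounds in Theorem 2. Multiplying by $s^p$ at the two ends of each range of $s$ gives the first two lower bounds in Theorem 1.

**Profit.** If $k<d$, take $i=k$, $\lambda=1$ and $T_l=\{|\xi|\le1/2,\ \psi_l(v)\ge c\tau\}$. Then $\Delta\asymp n^{-2/(D+4)}$ on a set of volume $\asymp1$. This gives the first term.

For any $k$, take $f_\vartheta(x)=\max(|x|,\vartheta\tau)$ with $\vartheta\in\{0,1\}$ and $\tau=n^{-1/(d+2)}$. On $\{|\xi|\le1/2,\ |v|\le\tau/4\}$, the minimum value is at most $\tau/4$ if $\vartheta=0$ and at least $\tau/2$ if $\vartheta=1$. This gives the second term, $\tau^{p+d-k}$. When $k=d$ the two terms coincide. ∎

#### A.4.3 Proof of Theorem 3

We return to the notation of Section A.2. By (A.6), it suffices to move the target by $\gtrsim\omega_\theta$. Let $e$ be zero, or of the form
$$e(x)=\frac{c_1\tau}K\,\frac{\zeta\cdot(x-\bar x)}{(\tau\,\zeta\cdot H\zeta)^{1/2}}.$$
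By Lemma A.1, $|e|\le c_1\tau$ on $\Gamma$. Define the concave functions $g_\pm=\min(g,\ \bar\ell+c_1\tau\pm e)$.

The convex set $\{x\in S^+:R>c_1\tau\pm e\}$ contains $\bar x$ and contains no zero of $R$. It therefore lies in $\Gamma$. Thus $0\le g-g_\pm\le R_+$, and $\int_S(g-g_\pm)^2\le\kappa/n$.

For profit, take $e=0$. Then $\pi_{g_+}=\bar\alpha+c_1\tau$, whereas $\pi_g\ge\bar\alpha+2c_1\tau$.

For shadow prices, take $\zeta=(0,h)$, with $h$ a leading unit eigenvector of $H_q$. Near $v$ the profit of $g_\pm$ is determined by the plane, so $q_{g_\pm}=\bar q\pm(c_1/K)\omega_qh$.

For demands, take $\zeta=H^{-1}(h,0)$, with $h$ a leading unit eigenvector of $H_u$. Then
$$e(u,v)=\frac{c_1\tau\,h\cdot(u-\bar u)}{K\omega_u}.$$
The points $(\bar u\pm\omega_uh/K,\,v)$ lie in $\Gamma$. By concavity, $R\ge\frac32c_1\tau$ at $(\bar u\pm\omega_uh/(4K),\,v)$, where $c_1\tau\pm e\le\frac54c_1\tau$. Hence every maximizer over $u$ of $\min(R,\,c_1\tau\pm e)$ satisfies $\pm h\cdot(u-\bar u)\ge\omega_u/(4K)$.

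In the last two cases, at least one of $g_+$ and $g_-$ has all its target values at distance $\gtrsim\omega_\theta$ from $\theta_g$. ∎

### A.5 Proof of Theorems in Section 4

#### A.5.1 Proof of Theorem 4

Almost surely all $X_j$ are interior points of $S$, so $g$ yields a feasible solution. Fix $r>0$. Since $|\mathcal J|\le n^C$, the objective at $g$ is $O(\sqrt{\log n})$ with probability at least $1-n^{-r}$. The same bound then holds at $\hat g$. Both functions belong to $\mathcal C_{L'}$ for a constant $L'$.

Apply Sections A.2 and A.3 with $L'$ in place of $L$, and with $n/\log n$ in place of $n$ in (A.1) and in the definition of windows. Fix $(w,v)$. With probability at least $1-n^{-r}$, every cell of every admissible $B$ contains $\gtrsim t_B^{-2}\log n$ points. The index set of each cell belongs to $\mathcal J$. On these events, $\Xi\lesssim1$ for both $g$ and $\hat g$, so the two candidates supplied by Lemma A.6 have bounded scores.

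Apply Lemma A.7 to the candidate of $\hat g$, once with $g$ and once with $\hat g$ as the underlying function. This gives
$$|\theta_{\hat g}-\theta_g|\lesssim\omega_\theta(g)+\omega_\theta(\hat g).$$
Off these events the errors are bounded. Lemma A.3 is deterministic and uniform over $\mathcal C_{L'}$, so it applies to $\hat g$ as well as $g$. Take $r$ large and integrate as in Section A.4.1. ∎

#### A.5.2 Proof of Theorem 5

We use the principle that linear risk also controls suitable mixtures of the class (Donoho, Liu and MacGibbon, 1990). Let $\mathcal R$ be the maximal risk, and let $\lambda_j(x)$ be the weights for the first coordinate. Put
$$\Lambda_x(\varphi)=\sum_j\lambda_j(x)\varphi(X_j)-\partial_1\varphi(x).$$
The bias–variance decomposition gives $E\int_S\sum_j\lambda_j^2\lesssim\mathcal R$, and $E\int_S\Lambda_x(g)^2\le\mathcal R$ for all $g\in\mathcal G_L$.

Let $a_0=\max_S|y|$. For unit vectors $\nu$ and $|a|\le a_0$, put $\varphi_{\nu,a}(y)=|\nu\cdot y-a|$. These functions, the coordinate functions and the constant $1$ are fixed multiples of differences of members of $\mathcal G_L$. So each satisfies $E\int_S\Lambda_x(\varphi)^2\lesssim\mathcal R$.

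Let $F(y)=y_1e^{-|y|^2/2}$. Write a standard normal vector in polar form as $\varrho\nu$. Differentiating its characteristic function gives
$$F(y)=E_\nu\{\nu_1\psi(\nu\cdot y)\},\qquad\psi(s)=E\{\varrho\sin(\varrho s)\}.$$
Here $\psi$ and $\psi'$ are bounded, and two integrations by parts give $|\psi''(s)|\lesssim(1+s^2)^{-1}$.

Let $h=n^{-1/(d+3)}$ and $F_x(y)=hF((y-x)/h)$. On $S$, up to an affine function with bounded coefficients,
$$F_x=E_\nu\int_{-a_0}^{a_0}\frac{\nu_1}{2h}\,\psi''\Big(\frac{a-\nu\cdot x}h\Big)\varphi_{\nu,a}\,da .$$
The Cauchy–Schwarz inequality therefore gives $E\int_S\Lambda_x(F_x)^2\,dx\lesssim\mathcal R/h$. Also $\partial_1F_x(x)=1$, and $E\sum_jF_x(X_j)^2\lesssim nh^{d+2}=1/h$. Consequently
$$\operatorname{vol}S\le E\int_S\Big\{|\Lambda_x(F_x)|+\Big|\sum_j\lambda_j(x)F_x(X_j)\Big|\Big\}dx\lesssim(\mathcal R/h)^{1/2},$$
so $\mathcal R\gtrsim h$. ∎
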